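# Optimal Private Nyström Learning: The Trade-off Between Excess Risk, Landmarks, and Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel model is normally stored as an expansion over its training records, so a differentially private (DP) model has to be expanded over other points, called landmarks. Lee, Ahn and Park (2024) choose $m$ landmarks by private $K$-means. For Lipschitz kernels on $[0,1]^d$, their excess empirical risk bound has worst-case order $m^{-1/d}$. We determine the best possible bound. For $d\ge4$, convex Lipschitz losses, $n$ records and a budget of $Q\ge n\epsilon m$ kernel evaluations, the minimax excess risk under $(\epsilon,\delta)$-DP is

$$m^{-1-1/d}+(n\epsilon)^{-1-1/d}+(n\epsilon Q)^{-1/d}$$

up to logarithmic factors. The algorithm rests on a greedy landmark selection rule whose privacy cost does not grow with the number of selections. The lower bound also shows that choosing landmarks without consulting the kernel, as $K$-means does, loses a polynomial factor.

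## 1 Introduction

Differential privacy limits what a released model can reveal about any one training record. This is a particular difficulty for kernel empirical risk minimization (ERM), whose solution is described by the records themselves. Random Fourier features avoid the difficulty for translation-invariant kernels. A general kernel may be available only as a subroutine, and the Nyström method is then the natural tool: choose a few landmarks privately and fit a model in the span of their features.

Lee, Ahn and Park (2024) developed this approach. Their Theorem 4 bounds the excess regularized empirical risk by the error of a private linear learner plus a multiple of $\|\mathbf K-\hat{\mathbf K}\|_2/(\lambda n)$, where $\hat{\mathbf K}$ is the Nyström approximation of the kernel matrix. For Lipschitz kernels, their Theorem 1 bounds this term by the quantization error of the landmarks. That error has order $m^{-1/d}$ when the records are spread evenly over the cube.

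We ask how small the risk can be for a given privacy level, model size and number of kernel evaluations. Write $N=n\epsilon$. Our main result, Theorem 6, shows that the answer is

$$\widetilde\Theta\left(m^{-1-1/d}+N^{-1-1/d}+(NQ)^{-1/d}\right).\tag{1}$$

The three terms are the respective costs of a small model, of privacy, and of a limited search for private landmarks.

### 1.1 Related Works

**DP kernel ERM.** Chaudhuri et al. (2011) use random Fourier features, and Jain and Thakurta (2013) rely on access to test points. Arora et al. (2022) obtain optimal dimension-free rates for generalized linear models, with explicit features and an output whose norm may be large. Hall et al. (2013) add a Gaussian process to the solution. Lee, Park and Ahn (2025) use Gaussian processes as random features and prove minimax population rates under eigenvalue assumptions. In infinite dimension these sample paths lie outside the reproducing kernel Hilbert space (RKHS). The last two methods therefore neither control the regularized risk nor produce a finite landmark expansion.

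**DP kernel mean embedding (KME).** Balog et al. (2018) release embeddings on synthetic points. Ding, He and Zhu (2026) use wavelets to obtain near-minimax synthetic data for Matérn kernels. Their squared error for the Laplace kernel is $N^{-1-1/d}$ up to logarithms. The middle exponent in (1) was thus known for mean estimation with that kernel. We attain it for every Lipschitz kernel and every convex Lipschitz loss.

**Techniques.** Our selection rule runs the orthogonal greedy algorithm (DeVore and Temlyakov, 1996), known for kernels as $f$-greedy interpolation (Wenzel et al., 2023), with the exponential mechanism (McSherry and Talwar, 2007). Gupta et al. (2010) showed that repeated exponential mechanisms can escape composition in covering problems. We obtain this effect from Bessel's inequality.

Our sampling across scales follows the ideas of multilevel Monte Carlo (Giles, 2008) and private chaining (Błasiok et al., 2019). The fitting step adapts the phased regularization of Feldman et al. (2020). Our lower bound on evaluations combines the tracing idea of Dwork et al. (2009) with a kernel whose structure is hidden, as in the black-box impossibility result of Balcan et al. (2006).

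### 1.2 Main Contributions

**Smaller risk at the same number of evaluations.** Computing $m$ Nyström features for $n$ records takes $nm$ evaluations. With this budget and $m\le N$, the rate (1) is $\widetilde O(m^{-3/d})$, at most the cube of the earlier bound. For $\epsilon=1$ and $m=\sqrt n$, it improves $n^{-1/(2d)}$ to $n^{-5/(2d)}$. The loss need not be smooth.

**Landmark selection without composition.** Any number of greedy selections can be made with one fixed privacy budget and one fixed noise level (Theorem 1).

**Matching lower bounds.** Each term of (1) is necessary, already for a hinge loss (Theorem 5).

Table 1: Worst-case excess risk for $d\ge4$ and $m\le N$, omitting logarithms and a common scale factor.

| Method | Kernel evaluations | Excess risk |
|---|---|---|
| Lee, Ahn and Park (2024), with an optimal linear learner | $nm$ | at most $mN^{-2}+m^{-1/d}$ |
| Any landmarks chosen without the kernel | any | at least $(Nm)^{-1/d}$ |
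| This paper | $nm$ | $m^{-1-1/d}+(Nnm)^{-1/d}$, optimal |
| This paper, $m\approx N$ | $N^d$ | $N^{-1-1/d}$, optimal for any budget |

## 2 Preliminaries

Throughout, $0<\epsilon\le1$, $0<\delta<1$, and $C$ denotes absolute constants.

### 2.1 Differential Privacy

Two datasets are neighbors if one record is replaced.

**Definition 2.1.** A mechanism $M$ is $(\epsilon,\delta)$-DP if $\mathbb P(M(D)\in B)\le e^\epsilon\,\mathbb P(M(D')\in B)+\delta$ for all neighbors $D,D'$ and all events $B$.

**Proposition 1** (Standard tools).

(a) *Privacy parameters add under adaptive composition. For datasets differing in $t$ records, the definition holds with $(t\epsilon,\,te^{t\epsilon}\delta)$. Adding Gaussian noise of standard deviation $2\Delta\sqrt{\log(2/\delta)}/\epsilon$ to each coordinate of a vector of $\ell_2$ sensitivity $\Delta$ is $(\epsilon,\delta)$-DP* (Dwork and Roth, 2014).

(b) *Running an $(\epsilon',\delta')$-DP mechanism, $\epsilon'\le1$, on $n'$ of the $n$ records, drawn uniformly without replacement, is $(2n'\epsilon'/n,\delta')$-DP* (Balle et al., 2018).

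(c) *For any partition of the domain, there is an $(\epsilon,\delta)$-DP mechanism that lists only occupied cells and always lists every cell with at least $C\epsilon^{-1}\log(2/\delta)$ records* (Desfontaines et al., 2022).

All subsamples below are drawn uniformly without replacement and placed in random order.

### 2.2 Problem Formulation

Let $k$ be a positive semidefinite kernel on $[0,1]^d$, with RKHS $(\mathcal H,\|\cdot\|)$ and feature map $\phi(x)=k(x,\cdot)$. We assume

$$k(x,x)\le\Lambda,\qquad |k(x,z)-k(x',z)|\le\Lambda\|x-x'\|_2/\sqrt d.\tag{2}$$

A $c'$-Lipschitz kernel bounded by $R^2$ satisfies (2) with $\Lambda=\max\{R^2,c'\sqrt d\}$.

The loss $l$ is convex and $c$-Lipschitz in its first argument. Convexity also underlies the earlier bound, through the lemma of Yang et al. (2012) used in its proof. For $D=\{(x_i,y_i)\}_{i=1}^n$, put

$$F_D(f)=\frac1n\sum_{i=1}^n l(f(x_i),y_i)+\frac\lambda2\|f\|^2.$$

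The excess risk of $f$ is $F_D(f)-\min_{\mathcal H}F_D$.

An **$(m,Q)$-algorithm** accesses $k$ only by evaluating it at pairs of its choice, at most $Q$ times in expectation on every input. It releases at most $m$ landmarks $z_i$ and coefficients $\alpha_i$, which define $\widetilde f=\sum_i\alpha_i\phi(z_i)$. The release must be $(\epsilon,\delta)$-DP for every kernel satisfying (2). Let $\mathfrak R(m,Q)$ be the infimum over such algorithms of the worst expected excess risk over $k$, $l$ and $D$.

Replacing $k$ by $k/\Lambda$, $f$ by $\lambda f/(c\Lambda)$, and $l(t,y)$ by $\frac{\lambda}{c^2\Lambda}l(c\Lambda t/\lambda,y)$ divides the objective by $c^2\Lambda/\lambda$. **The algorithms and proofs therefore take $c=\lambda=\Lambda=1$.**

### 2.3 Dyadic Increments

At depth $j\ge0$, partition the cube into $2^{jd}$ dyadic cells of side $2^{-j}$. Let $z_v$ be the center of cell $v$. Its *increment* is $g_v=\phi(z_v)-\phi(z_{\mathrm{parent}(v)})$, with $g_v=\phi(z_v)$ at the root. Let $S_j$ be the span of the features of all centers of depth less than $j$, so $S_0=\{0\}$. We write $P_U$ for the orthogonal projection onto $U$.

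By (2), $\|\phi(x)-\phi(x')\|^2\le2\|x-x'\|_\infty$. Hence, for $v$ of depth $j$ and $x\in v$,

$$\|g_v\|^2\le2^{-j},\qquad \|\phi(x)-\phi(z_v)\|^2\le2^{-j},\qquad \|P_{S_j^\perp}\phi(x)\|^2\le2^{1-j}.\tag{3}$$

## 3 Proposed Methods

The proofs are in the Appendix.

### 3.1 DP Greedy Pivoting

The first subroutine looks for a few public vectors whose span captures a private operator $A$ of finite rank. We will use it for a covariance operator and for a functional $A=\langle f,\cdot\rangle$.

---
**Algorithm 1** DP greedy pivoting

**Input**: a public finite family $\mathcal V\subset\mathcal H$ with norms at most $\rho$, to which $0$ is adjoined; a data-dependent operator $A$ with Hilbert–Schmidt sensitivity at most $\Delta$; an even integer $T\ge2$; parameters $\epsilon_0\le1/2$ and $\delta_0$.

1. Set $\nu=\log(2/\delta_0)/\epsilon_0$ and $\Pi_0=I$.
2. For $t=1,\dots,T$, draw $v_t\in\mathcal V$ with probability proportional to $\exp\big(\|A\Pi_{t-1}v\|/(4\nu\rho\Delta)\big)$. Let $\Pi_t$ project onto $\{v_1,\dots,v_t\}^\perp$.
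3. **return** $v_1,\dots,v_T$.

---

Write $a_t=\|A\Pi_t\|_{\rm HS}^2$ and $s_t=\max_{v\in\mathcal V}\|A\Pi_tv\|$.

**Theorem 1.** *Algorithm 1 is $(\epsilon_0,\delta_0)$-DP for every $T$. With probability at least $1-\beta$, the following holds for all $W>0$ and $\kappa\ge0$. If $a_t\le Ws_t+\kappa$ for all $0\le t<T$, then*

$$\min_{t<T}s_t\le\max\left\{8\nu\rho\Delta\log\frac{T|\mathcal V|}{\beta},\ \frac\kappa W,\ \frac{16W\rho^2}{T}\right\}.$$

Privacy does not degrade with $T$ because the selected residuals $\Pi_{t-1}v_t$ are orthogonal. One record cannot substantially change the scores of many of them.

### 3.2 DP Partial Fitting

The second subroutine privately fixes the component of the solution in a small subspace and leaves the other components free.

---
**Algorithm 2** DP partial fit

**Input**: a dataset $D'$ of size $n'$; a public closed subspace $U$ with $\sup_x\|P_U\phi(x)\|\le\rho$; a public $u\perp U$; a public finite-dimensional $E\subset U$; parameters $\epsilon'\le1$ and $\delta'$.

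1. Set $T=\lceil2\log_2n'\rceil$, $\sigma=\frac{4\rho(T+1)}{n'\epsilon'}\sqrt{\log\frac{2(T+1)}{\delta'}}$, and $G_0(f)=F_{D'}(u+f)$.
2. For $t=0,\dots,T$, draw a standard Gaussian $\zeta_t$ in $E$ and set
$$f_t=\arg\min_U G_t,\qquad \hat f_t=P_Ef_t+2^{-t/2}\sigma\zeta_t,\qquad G_{t+1}(f)=G_t(f)+2^{t-1}\|P_Ef-\hat f_t\|^2.$$
3. **return** $\hat f_T$.

---

**Theorem 2.** *Algorithm 2 is $(\epsilon',\delta')$-DP, and*

$$\mathbb E\min_{u+\hat f_T+(U\cap E^\perp)}F_{D'}\le\min_{u+U}F_{D'}+\tfrac12(T+3)\,\sigma^2\dim E.$$

### 3.3 Scalable DP Kernel ERM

The main algorithm has one tuning parameter, an integer $1\le q\le N/4$. Let $J$ and $L$ be the largest integers with $2^{(J-1)d}\le q$ and $2^{Ld}\le q^{d+1}$. Set

$$n_1=\min\{n,\lceil q^{1+1/d}\rceil\},\quad n_2=\lfloor N/4\rfloor,\quad w_j=2^{3(L-j)/2},\quad \theta_j=\min\{1,w_j/n_2\}.$$

Call a depth $j\in\{0,\dots,L\}$ *fine* if $w_j\le q$, and *coarse* otherwise. Put $U=S_J^\perp$ and $\rho^2=2^{1-J}$.

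The algorithm first fits a public grid. This leaves a problem on $U$, where the features have small norm. It then searches for further landmarks down to depth $L$, but examines only the crowded cells and a random sample of the others. At the fine depths even this sample is too large to score against the model, so it is scored against the few records that fall in it.

---
**Algorithm 3** DP multiscale Nyström ERM

**Input**: $D$, $k$, $l$, $q$, $\epsilon$, $\delta$.

1. Draw a subsample $D_1$ of size $n_1$ and set $u=0$. For $j=0,\dots,J-1$, run Algorithm 2 on $D_1$ with offset $u$, space $S_j^\perp$, $E=S_{j+1}\cap S_j^\perp$, norm bound $2^{(1-j)/2}$ and budget $\big(\frac q{Jn_1},\frac\delta{2J}\big)$. Add the output to $u$.
2. Independently draw a subsample $D_2$ of $D$ of size $n_2$, and let $D_3$ be its first $q$ records. Every private call below has budget $\big(\frac1{2L+4},\frac\delta{4L+8}\big)$.
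3. At each depth $j\le L$, *list* cells by applying Proposition 1(c) to $D_2$. Independently *mark* each cell with probability $\theta_j$. Let $p_v$ be the fraction of $D_2$ in $v$. Put $\omega_v=p_v/\theta_j$ if $v$ is marked and unlisted, and $\omega_v=0$ otherwise.
4. At each fine depth $j$, run Algorithm 1 for $2\lceil w_j\rceil$ steps on the increments of the marked cells, with norm bound $2^{-j/2}$ and
$$A_j=\sum_{\mathrm{depth}(v)=j}\omega_v\,g_v\otimes g_v,\qquad \Delta=2^{1-j}/w_j.$$
Let $S'$ be the span of $S_J$ and all selected increments.
5. Compute $\bar f=\arg\min_{f\in U}F_{D_3}(u+f)$. The *candidates* are all listed cells and all marked cells of coarse depth. Run Algorithm 1 for $2q$ steps on their vectors $P_{S'^\perp}g_v$, with norm bound $\rho$, $A=\langle P_{S'^\perp}\bar f,\cdot\rangle$ and $\Delta=2\rho/q$. Let $S$ be the span of $S'$ and the selected increments.
6. Run Algorithm 2 on $D_3$ with offset $u$, norm bound $\rho$, and both subspaces equal to $S\cap U$. Let $\widetilde f$ be $u$ plus the output.
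7. **return** $\widetilde f$, expanded over the centers that define $S$.

---

**Theorem 3.** *Algorithm 3 is $(\epsilon,\delta)$-DP and uses at most $20q$ landmarks. For $d\ge3$, its expected number of kernel evaluations is at most*

$$C\log(2q)\left(Nq+q^{d+1}/N\right)+Cq^{2+2/d}.$$

**Theorem 4.** *For every $d\ge1$, every kernel satisfying (2), every convex $c$-Lipschitz loss and every dataset,*

$$\mathbb E\,F_D(\widetilde f)-\min_{\mathcal H}F_D\le C\log^C\!\Big(\frac{nq^d}\delta\Big)\,\frac{c^2\Lambda}\lambda\,q^{-1-1/d}.$$

### 3.4 The Optimal Trade-off

**Theorem 5.** *Let $d\ge1$, $N\ge2$, $\delta\le1/(30n)$, $m\ge1$ and $Q\ge0$. Then*

$$\mathfrak R(m,Q)\ge\frac{c^2\Lambda}{C\lambda}\left(m^{-1-1/d}+N^{-1-1/d}+\big(N(Q+m)\big)^{-1/d}\right).$$

*This remains true if $Q$ counts only the evaluations made before the landmarks are fixed.*

Taking $Q=0$ gives the second row of Table 1. Thus no sharper analysis of $K$-means landmarks could reach (1) in general. Combining Theorems 3–5 gives the main result.

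**Theorem 6 (Main theorem).** *Let $d\ge4$, $N\ge2$, $0<\delta\le1/(30n)$, $m\ge1$ and $Q\ge Nm$. Put*

$$\Psi=\frac{c^2\Lambda}\lambda\left(m^{-1-1/d}+N^{-1-1/d}+(NQ)^{-1/d}\right).$$

*Then*

$$\Psi/C\ \le\ \mathfrak R(m,Q)\ \le\ C\log^C(nQ/\delta)\,\Psi,$$

*where $C$ does not depend on $d$. The same holds for $d=3$ if also $Q\ge\min\{m,N\}^{8/3}$.*

### 3.5 DP Kernel Mean Embedding

Let $\hat\mu=\frac1n\sum_i\phi(x_i)$. For $l(t,y)=-t$ and $\lambda=1$, the excess risk is $\frac12\|f-\hat\mu\|^2$. Under the assumptions of Theorem 6, we therefore obtain a private embedding $\widetilde\mu$ on $m$ landmarks with

$$\mathbb E\|\widetilde\mu-\hat\mu\|^2\le C\log^C(nQ/\delta)\,\Lambda\left(m^{-1-1/d}+N^{-1-1/d}+(NQ)^{-1/d}\right).$$

Its weights may be negative, unlike those of a synthetic dataset.

## 4 Discussion, Limitations, and Future Work

For general Lipschitz kernels, the curse of dimensionality in private Nyström learning comes from the cost of finding landmarks. The statistical terms in (1) decay faster than $1/m$ and $1/N$ in every dimension. Only the search term has an exponent that tends to zero.

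Our comparison is in the worst case. The data-dependent bound of Lee, Ahn and Park can be smaller on tightly clustered records, and a kernel with known analytic structure may allow a cheaper search. We assume exact arithmetic and exact solution of the convex subproblems. We have not optimized the logarithms or run experiments.

The optimal number of evaluations remains open for $d\le2$, for part of the range when $d=3$, and for budgets below $Nm$.

## 5 Appendix

### 5.1 Two sampling lemmas

The first lemma is the standard consequence of symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Its last sentence follows from the convex comparison in Hoeffding (1963, Theorem 4), whose proof applies to vectors.

**Lemma 1.** *Let $(h_i,\xi_i)$ be finitely many independent, finitely supported random pairs, where $\xi_i\in\mathcal H$ and $h_i:\mathbb R\to\mathbb R$ is $1$-Lipschitz with $h_i(0)=0$. Then*

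$$\mathbb E\sup_{\|f\|\le r}\Big|\sum_i\big(h_i(\langle f,\xi_i\rangle)-\mathbb Eh_i(\langle f,\xi_i\rangle)\big)\Big|^2\le16r^2\sum_i\mathbb E\|\xi_i\|^2.$$

*The same holds for pairs sampled without replacement from a finite list.*

The second is a version of the fast rate of Sridharan et al. (2008).

**Lemma 2.** *Fix a closed subspace $U$ with $\sup_x\|P_U\phi(x)\|\le\rho$, and fix $u\perp U$. Let $D'$ be a subsample of $D$ of size $n'$. There is a random variable $R$ with $\mathbb ER\le C\rho^2\log(2n')/n'$ such that, for all $f\in u+U$,*

$$F_D(f)-\min_{u+U}F_D\le2\Big(F_{D'}(f)-\min_{u+U}F_{D'}\Big)+R.$$

*Proof.* Denote the two excess risks by $\mathcal E(f)$ and $\mathcal E'(f)$, and let $f^*$ minimize $F_D$ on $u+U$. Let $Z(r)$ be the supremum of $|(F_D-F_{D'})(f)-(F_D-F_{D'})(f^*)|$ over $f\in u+U$ with $\|f-f^*\|\le r$. Then $Z(r)\le2\rho r$, and Lemma 1 gives $\mathbb EZ(r)^2\le16\rho^2r^2/n'$. Also,

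$$\tfrac12\|f-f^*\|^2\le\mathcal E(f)\le\mathcal E'(f)+Z(\|f-f^*\|).$$

Put $r_i=2^i\rho/\sqrt{n'}$. If $r_i/2<\|f-f^*\|\le r_i$, these inequalities give $\frac12\mathcal E(f)\le\mathcal E'(f)+Z(r_i)-r_i^2/16$. We may therefore take

$$R=Z(r_0)+2\sum_{i\ge1}\big(Z(r_i)-r_i^2/16\big)_+.$$

Terms with $r_i\ge32\rho$ vanish. Each of the remaining $O(\log 2n')$ terms has expectation $O(\rho^2/n')$, since $(z-a)_+\le z^2/(4a)$. ∎

### 5.2 Proof of Theorem 1

**Privacy.** We use the inequality

$$e^{x-3x^2}+e^{-x}\le2\qquad(|x|\le1/4).\tag{4}$$

To check it, put $y=x-x^2$. Then $2-e^{-x}\ge1+y$ and $\log(1+y)\ge y-y^2\ge x-3x^2$.

Let $A,A'$ come from neighboring datasets. Given $v_1,\dots,v_{t-1}$, let $\pi_t,\pi_t'$ be the two selection distributions, and define

$$x_t(v)=\frac{\|A\Pi_{t-1}v\|-\|A'\Pi_{t-1}v\|}{4\rho\Delta}\in\left[-\tfrac14,\tfrac14\right].$$

The vectors $\Pi_{t-1}v_t$ are orthogonal and have norm at most $\rho$. By Bessel's inequality, every output sequence satisfies

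$$\sum_tx_t(v_t)^2\le\frac{\sum_t\|(A-A')\Pi_{t-1}v_t\|^2}{16\rho^2\Delta^2}\le\frac1{16}.\tag{5}$$

We have $\pi_t(v)/\pi_t'(v)=e^{x_t(v)/\nu}\,\mathbb E_{\pi_t}e^{-x_t/\nu}$ and $\nu\ge1$. Jensen's inequality gives

$$\mathbb E_{\pi_t}\left[(\pi_t/\pi_t')^\nu e^{-3x_t^2}\right]\le\mathbb E_{\pi_t}e^{x_t-3x_t^2}\cdot\mathbb E_{\pi_t}e^{-x_t}\le1.$$

The last step holds because the two factors sum to at most $2$, by (4).

Let $\mathcal L=\prod_t\pi_t(v_t)/\pi_t'(v_t)$. Iterating the conditional bound and using (5) gives $\mathbb E\mathcal L^\nu\le e^{3/16}<2$ under $A$. Hence $\mathbb P(\mathcal L>e^{\epsilon_0})\le2e^{-\nu\epsilon_0}=\delta_0$, which implies $(\epsilon_0,\delta_0)$-DP.

**Accuracy.** Put $\gamma=4\nu\rho\Delta\log(T|\mathcal V|/\beta)$. By a union bound, with probability at least $1-\beta$ every selected score is within $\gamma$ of the maximum.

On this event, suppose $s_*=\min_{t<T}s_t$ exceeds both $2\gamma$ and $\kappa/W$. Then for $t<T$ we have $0<a_t\le2Ws_t$, and

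$$a_t-a_{t+1}=\frac{\|A\Pi_tv_{t+1}\|^2}{\|\Pi_tv_{t+1}\|^2}\ge\frac{s_t^2}{4\rho^2}\ge\frac{a_t^2}{16W^2\rho^2}.$$

Let $h=T/2$. Each of the first $h$ steps increases $1/a_t$ by at least $1/(16W^2\rho^2)$, so $a_h\le16W^2\rho^2/h$. Summing over the last $h$ steps gives $hs_*^2/(4\rho^2)\le a_h$. Therefore $s_*\le16W\rho^2/T$. ∎

### 5.3 Proof of Theorem 2

Condition on $\hat f_0,\dots,\hat f_{t-1}$. The function $G_t$ is $1$-strongly convex for the norm $\|f\|_t^2=\|f\|^2+(2^t-1)\|P_Ef\|^2$. Replacing a record changes $G_t$ by a $(2\rho/n')$-Lipschitz function on $U$. Adding the strong convexity inequalities at the two minimizers gives

$$\|f_t-f_t'\|_t^2\le\frac{2\rho}{n'}\|f_t-f_t'\|,\qquad\text{so}\qquad\|f_t-f_t'\|_t\le\frac{2\rho}{n'}.\tag{6}$$

Thus $P_Ef_t$ has sensitivity $2^{-t/2}\cdot2\rho/n'$. Proposition 1(a), applied to the $T+1$ releases, proves privacy.

For accuracy, assume $p=\dim E\ge1$, since the case $p=0$ is trivial. Evaluating $G_{t+1}$ at $f_t$ gives $\min G_{t+1}\le\min G_t+\frac12\sigma^2\|\zeta_t\|^2$. As $G_0\le G_T$,

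$$\mathbb EG_0(f_T)\le\min G_0+\tfrac12Tp\sigma^2.$$

The point $f_T+2^{-T/2}\sigma\zeta_T$ lies in $\hat f_T+(U\cap E^\perp)$. Since $\mathbb E|\zeta_T(x)|\le\rho$, the added noise raises the expected loss by at most $\rho\sigma/n'\le\sigma^2$. It is centered and independent of $f_T$, so it raises the expected penalty by at most $\frac12p\sigma^2$. Summing the three contributions proves the bound. ∎

### 5.4 Proof of Theorem 3

**Privacy.** Step 1 is $(q/n_1,\delta/2)$-DP in $D_1$. Since $q\le N/4$, Proposition 1(b) makes it $(\epsilon/2,\delta/2)$-DP in $D$.

In Steps 4 and 5, the families of vectors depend only on the marks and on earlier private outputs. At a fine depth $n_2\theta_j=w_j$, because $w_j\le q\le n_2$. Given the lists and marks, replacing a record therefore changes $A_j$ by at most $2\cdot2^{-j}/w_j$ in Hilbert–Schmidt norm.

In Step 5, increments of depth less than $J$ project to zero, and the others have norm at most $\rho$. The sensitivity bound there is (6) with $t=0$ and $n'=q$.

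Steps 3–6 make at most $2L+4$ private calls, so together they are $(1,\delta/2)$-DP in $D_2$. By Proposition 1(b) they are $(\epsilon/2,\delta/2)$-DP in $D$. Composition with Step 1 proves privacy.

**Landmarks.** The grid defining $S_J$ has at most $2q$ centers, and each selected increment adds at most two. The fine depths satisfy $\sum_jw_j\le q/(1-2^{-3/2})<1.6q$. The total is at most $2q+8(1.6q)+4q<20q$.

**Evaluations.** Step 1 needs only the Gram matrix of $D_1$ and the grid, which has $O(q^{2+2/d})$ entries.

Put $Q_0=q^{d+1}/n_2\le8q^{d+1}/N$. Let $M_j$ count the marked cells at depth $j$, and let $M_j'$ count those that are occupied. For $d\ge3$ we have $2^{(L-j)d}\ge w_j^2$, so

$$\mathbb EM_j\le2^{jd}w_j/n_2\le Q_0/w_j,\qquad\mathbb EM_j'\le w_j.$$

Independence of the marks gives $\mathbb EM_jM_j'\le\mathbb EM_j\,\mathbb EM_j'+\mathbb EM_j'$.

At a fine depth, Step 4 needs the inner products of each marked increment with the occupied marked increments and with the selected ones. This takes $O(M_j(M_j'+w_j))$ evaluations, with expectation $O(Q_0+q)$.

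Step 5 has at most $(L+1)(n_2+Q_0/q)$ candidates in expectation. Each is compared only with $D_3$ and the landmarks, which together have $O(q)$ points. The remaining work in Steps 5 and 6 uses the Gram matrix of those points. Summing, with $L\le2\log_2q$, gives the claim. ∎

### 5.5 Proof of Theorem 4

Here $\lesssim$ hides a factor $C\log^C(nq^d/\delta)$. Put $\alpha=q^{-1-1/d}$. The definitions of $J$ and $L$ give $\rho^2/q\le2\alpha$ and $2^{-L}\le2\alpha$.

**The public grid.** Applying Theorem 2 successively in Step 1 gives

$$\mathbb E\Big[\min_{u+U}F_{D_1}-\min_{\mathcal H}F_{D_1}\Big]\lesssim\sum_{j<J}\frac{2^{jd}\,2^{-j}}{q^2}\le J\alpha.$$

Either $D_1$ is all of $D$, or $1/n_1\le\alpha$ and Lemma 2 applies on $\mathcal H$. In both cases,

$$\mathbb E\min_{u+U}F_D-\min_{\mathcal H}F_D\lesssim\alpha.\tag{7}$$

Condition on $u$ from now on.

**Sampling errors.** Write $|r|_{D'}$ for the average of $|r(x)|$ over a dataset $D'$. With sums over cells of depth $j$, define

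$$W_j=\sum_v\omega_v,\qquad Z_j=\sup_{\|r\|\le1}\Big|\sum_{v\text{ unlisted}}(p_v-\omega_v)|\langle r,g_v\rangle|\Big|,\qquad X=\sup_{r\in U,\,\|r\|\le1}\big||r|_{D_3}-|r|_{D_2}\big|.$$

Lemma 1 gives $\mathbb EX^2\le16\rho^2/q$. If $\theta_j=1$, then $Z_j=0$ and $W_j\le1$. Otherwise, Proposition 1(c) gives $p_v\lesssim1/n_2$ for unlisted cells, so $\sum_{v\text{ unlisted}}p_v^2/\theta_j\lesssim1/w_j$. Condition on $D_2$ and the lists, and apply Lemma 1 to the vectors $\omega_vg_v$. Together with a variance calculation for $W_j$, this gives in both cases

$$\mathbb EW_j^2\lesssim1,\qquad\mathbb EZ_j^2\lesssim2^{-j}/w_j\le2^{-L}.\tag{8}$$

Let $\mathcal G$ be the event that the conclusion of Theorem 1 holds in every call, with $\beta=1/(n(L+2))$. Then $\mathbb P(\mathcal G)\ge1-1/n$. Each family has at most $(L+1)q^{d+1}+1$ members, so the logarithm in Theorem 1 is $\lesssim1$. The next three parts take place on $\mathcal G$.

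**Fine depths.** In the call at a fine depth $j$,

$$a_t=\operatorname{tr}(A_j\Pi_tA_j)=\sum_v\omega_v\langle A_j\Pi_tg_v,g_v\rangle\le(1+W_j)\,2^{-j/2}s_t.$$

Since $2^{-3j/2}/w_j=2^{-3L/2}$, Theorem 1 gives a time $t$ with $s_t\lesssim(1+W_j)2^{-3L/2}$. At that time,

$$\|\Pi_tA_j\Pi_t\|_{\rm op}^3\le\|\Pi_tA_j\Pi_tA_j^{1/2}\|_{\rm HS}^2\le\sum_v\omega_v\|A_j\Pi_tg_v\|^2\le W_js_t^2.$$

Thus $\|\Pi_tA_j\Pi_t\|_{\rm op}\lesssim(1+W_j)2^{-L}$. Every $r\perp S'$ satisfies $\Pi_tr=r$, so Cauchy–Schwarz gives

$$\sum_v\omega_v|\langle r,g_v\rangle|\le\sqrt{W_j\langle r,A_jr\rangle}\lesssim(1+W_j)\,2^{-L/2}\|r\|.\tag{9}$$

**From candidates to records.** Fix $r\perp S'$, and note that $r\in U$. Let $s(r)$ be the maximum of $|\langle r,g_v\rangle|$ over the candidates, or $0$ if there are none. Telescoping the increments and using (3) gives

$$|r|_{D_2}\le\sum_{j=0}^L\ \sum_{\mathrm{depth}(v)=j}p_v|\langle r,g_v\rangle|+2^{-L/2}\|r\|.$$

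At depth $j$, the listed cells contribute at most $s(r)$. The unlisted cells contribute at most $Z_j\|r\|+\sum_v\omega_v|\langle r,g_v\rangle|$. The last sum is at most $W_js(r)$ at a coarse depth, and is bounded by (9) at a fine depth. Consequently,

$$|r|_{D_3}\le Ws(r)+Y\|r\|\qquad\text{for all }r\perp S',\tag{10}$$

where $W=\sum_j(1+W_j)\ge1$ and $0\le Y\lesssim X+\sum_jZ_j+W2^{-L/2}$. By (8), $\mathbb EW^2\lesssim1$ and $\mathbb EY^2\lesssim\alpha$.

**Approximating the solution.** In Step 5, let $r_t=\Pi_tP_{S'^\perp}\bar f$. Then $r_t\perp S'$, $a_t=\|r_t\|^2=\langle\bar f,r_t\rangle$, and $s_t=s(r_t)$.

The optimality condition for $\bar f$ gives $\bar f=\frac1q\sum_{i\in D_3}\eta_iP_U\phi(x_i)$ with $|\eta_i|\le1$. By (10),

$$a_t\le|r_t|_{D_3}\le Ws_t+\tfrac12Y^2+\tfrac12a_t.$$

Hence both $a_t$ and $|r_t|_{D_3}$ are at most $2Ws_t+Y^2$. Theorem 1, with constants $2W$ and $Y^2$, gives a time $t$ at which

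$$|r_t|_{D_3}\lesssim W^2\rho^2/q+Y^2.$$

The vector $\bar f-r_t$ is an orthogonal projection of $\bar f$ and lies in $S\cap U$. Replacing $\bar f$ by it does not increase the penalty, and increases the loss by at most $|r_t|_{D_3}$. Therefore, on $\mathcal G$,

$$\min_{u+(S\cap U)}F_{D_3}-\min_{u+U}F_{D_3}\lesssim W^2\rho^2/q+Y^2.\tag{11}$$

**Conclusion.** Off $\mathcal G$, the left side of (11) is at most $F_{D_3}(u)-\min_{u+U}F_{D_3}\le\rho^2/2$. Its expectation is therefore $\lesssim\alpha$. By Theorem 2, Step 6 adds an expected error $\lesssim q\cdot\rho^2/q^2\le2\alpha$.

Finally, $D_3$ is a uniform subsample of $D$ that is independent of $u$. Lemma 2 gives $\mathbb EF_D(\widetilde f)-\min_{u+U}F_D\lesssim\alpha$. Averaging over $u$ and adding (7) completes the proof. ∎

### 5.6 Proof of Theorem 5

Use the hinge loss $l(\hat y,y)=(1-y\hat y)_+$ with $y=\pm1$, and put $\mu_D=\frac1n\sum_iy_i\phi(x_i)$. We have $F_D(f)\ge1-\langle\mu_D,f\rangle+\frac12\|f\|^2$. Equality holds at $f=\mu_D$, because $|\mu_D(x)|\le1$. Hence

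$$F_D(f)-\min F_D\ge\tfrac12\|f-\mu_D\|^2.\tag{12}$$

It suffices to prove each of the three terms separately.

**Bumps.** For an integer $b\ge1$, let $h=b^{-1/d}/5$ and $a^2=h/2$. A Euclidean ball of radius $h\sqrt d$ has volume at most $(h\sqrt{2\pi e})^d\le1/b$. A maximal separated set therefore supplies points $o_1,\dots,o_b$ in the cube at mutual distances at least $h\sqrt d$. Define

$$\psi_v(x)=\left(1-\frac{2\|x-o_v\|_2}{h\sqrt d}\right)_+.$$

The sets $\{\psi_v>0\}$, called bumps, are disjoint and relatively open, and none is the whole cube. Since the cube is connected, some point lies outside all of them. A record at that point is called *null*.

The kernel $k_b(x,x')=a^2\sum_v\psi_v(x)\psi_v(x')$ satisfies (2). Its RKHS has orthonormal basis $e_v=a\psi_v$. Every feature is a multiple of one basis vector, and $\phi(o_v)=ae_v$.

Put $t=\lceil1/\epsilon\rceil$ and $s=\lfloor n/t\rfloor$. Then $N/4\le s\le N$ and $st\ge n/2$. For datasets differing in at most $t$ records, Proposition 1(a) gives

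$$\mathbb P_D(B)\le e^2\,\mathbb P_{D'}(B)+e^2t\delta.\tag{13}$$

**The privacy term.** This is the usual argument on orthogonal coordinates; compare Arora et al. (2022). Use $k_b$ with $b=s$. Place $t$ copies of $(o_v,y_v)$ at each center, with independent uniform signs $y_v$, and fill the dataset with null records. Coordinate $v$ of $\mu_D$ is $y_vat/n$.

Fix the other signs, and let $\mathbb P_\pm$ correspond to $y_v=\pm1$. Since $e^2t\delta\le1/4$, (13) gives

$$\mathbb P_+\big(\langle\widetilde f,e_v\rangle\le0\big)+\mathbb P_-\big(\langle\widetilde f,e_v\rangle>0\big)\ge\frac3{4e^2}>\frac1{10}.$$

Each coordinate thus has error at least $at/n\ge a/N$ with probability at least $1/20$. By (12), the expected excess risk is at least $sa^2/(40N^2)\ge N^{-1-1/d}/C$.

**The landmark term.** If $2m>n$, then $m^{-1-1/d}\le4N^{-1-1/d}$ and the previous bound suffices. Otherwise use $k_b$ with $b=2m$. Place $\lfloor n/b\rfloor$ copies of $(o_v,1)$ at each center and fill with null records. Every coordinate of $\mu_D$ is at least $a/(4m)$, while at least $m$ coordinates of $\widetilde f$ vanish. The excess risk is at least $a^2/(32m)\ge m^{-1-1/d}/C$.

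**The evaluation term.** Take $b=\lceil30s(2Q+m)\rceil$, and draw $v_1,\dots,v_s$ independently and uniformly from $\{1,\dots,b\}$. Put

$$\psi=\max_i\psi_{v_i},\qquad k(x,x')=a^2\psi(x)\psi(x').$$

This kernel satisfies (2). Let $D$ contain $t$ copies of $(o_{v_i},1)$ for each $i$, and null records otherwise. Then $\|\mu_D\|=ast/n\ge a/2$.

Fix $i$. Let $D^{(i)}$ replace group $i$ by null records, and let $k^{(i)}$ omit index $i$ from the maximum, with an empty maximum equal to zero. The run on $(k^{(i)},D^{(i)})$ is independent of $v_i$. Up to the moment its landmarks are fixed, it uses at most $2Q+m$ points in expectation as kernel arguments or landmarks. The probability that one of them lies in bump $v_i$ is therefore at most $(2Q+m)/b$.

If none does, the run on $(k,D^{(i)})$ with the same random choices receives the same answers and selects the same landmarks. Apply (13) for each fixed $v_1,\dots,v_s$ and average. On input $(k,D)$, this gives

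$$\mathbb P(\text{some landmark lies in bump }v_i)\le e^2\,\frac{2Q+m}b+e^2t\delta.$$

The sum over $i$ is at most $2e^2/30<1/2$. So with probability at least $1/2$, every landmark has zero feature and $\widetilde f=0$. By (12), the expected excess risk is at least $a^2/16\ge(N(Q+m))^{-1/d}/C$.

In each randomized construction, some fixed kernel and dataset attain at least the average. ∎

### 5.7 Proof of Theorem 6

The lower bound follows from Theorem 5, since $Q\ge m$.

For the upper bound, put

$$m_*=\min\left\{m,\,N,\,(NQ)^{1/(d+1)}\right\},\qquad B=C_1\log(nQ/\delta),\qquad q=\lfloor m_*/B\rfloor,$$

where $C_1$ is a large absolute constant. In normalized units, $m_*^{-1-1/d}\le\Psi$. If $q=0$, release the zero function. Its excess risk is at most $1/2\le B^2\Psi$.

Otherwise run Algorithm 3. We have $q\le N/4$ and $20q\le m$, and both $Nq$ and $q^{d+1}/N$ are at most $Q/B$. For $d\ge4$,

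$$q^{2+2/d}\le q^{(d+2)/2}=\sqrt{Nq\cdot q^{d+1}/N}\le Q/B.$$

For $d=3$, the additional assumption gives $q^{8/3}\le Q/B$ directly. By Theorem 3, Algorithm 3 is an $(m,Q)$-algorithm when $C_1$ is large enough.

Finally, $q^{-1-1/d}\le(2B)^2\Psi$ and $\log(nq^d/\delta)\le2\log(nQ/\delta)$. Theorem 4 gives the stated bound. ∎
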